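\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\svec}{\mathrm{svec}}
\newcommand{\dlyap}{\mathsf{dlyap}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
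\newcommand{\calT}{\mathcal{T}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\Jbar}{\overline{J}}
\newcommand{\chibar}{\overline{\chi}}
\newcommand{\pstab}{p_{\mathrm{stab}}}
\newcommand{\Otilde}{\widetilde{O}}

\begin{document}

\title{Approximate Policy Iteration for the Linear Quadratic Regulator\\ with the Wrong Noise Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares policy iteration (LSPI) for the Linear Quadratic Regulator (LQR), as analyzed by Krauth, Tu, and Recht, must be told the variance of the process noise. We ask what it computes when this number is wrong, and find that understating it turns LSPI into a pessimistic offline algorithm. Let $n$ and $d$ be the state and input dimensions, and let $H$ be the largest state variance in the data divided by the noise variance. With an understated variance, even zero, $\Otilde((n+d)^3H)$ samples keep every iterate stabilizing, however weak the exploration is. With a slight understatement, $\Otilde((n+d)H\chi^2/\varepsilon^2)$ samples give a cost within a factor $1+\varepsilon$ of optimal, where $\chi\geq n+d+2$ bounds a coverage coefficient of the optimal controller alone. We prove that every algorithm, model-based or not, needs $\Omega(dH\chi^2/\varepsilon^2)$ samples, so this rate is minimax optimal up to logarithms when $d=\Omega(n)$. Told the true variance, LSPI admits no such guarantee, and the understatement that we use is the smallest possible up to logarithms.
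\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) is the standard problem on which reinforcement learning (RL) algorithms for continuous control are compared. Least-squares policy iteration (LSPI) \cite{lagoudakis03} is one of the few classical value-based methods with finite-sample guarantees there. Krauth, Tu, and Recht \cite{krauth19} proved that it finds the optimal gain to accuracy $\varepsilon$ from $\Otilde((n+d)^3/\varepsilon^2)$ samples. Their guarantee needs data that excite every direction: with exploration noise of variance $\sigma_\eta^2$, the iterates are known to be stabilizing only after order $(n+d)^4/\sigma_\eta^4$ samples. Their evaluation step, least-squares temporal difference learning (LSTD-Q), also uses one fact about the system. As in Abbasi-Yadkori et al.~\cite{abbasi19}, the variance $\sigma_w^2$ of the process noise is written into the estimator.

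We ask what LSPI does when it is given some other number $s$. One might expect a bias that is tolerable when small and harmful when large. In fact the outcome depends on the sign of the error. A wrong variance adds a constant to every regression target, and the quadratic features cannot represent a constant. For Gaussian state-input pairs $z$ with covariance $\Sigma$, the quadratic form closest to the constant $1$ is $z^\T\Sigma^{-1}z/(n+d+2)$. When $s<\sigma_w^2$, LSTD-Q therefore charges extra for the directions that the data have rarely visited. This is the kind of penalty that pessimistic offline RL algorithms add on purpose.

We show that this penalty dominates the statistical error of LSTD-Q for all policies at once, at a sample size that does not depend on $\sigma_\eta$ or on the costs. As a result, LSPI with an understated variance never leaves the stabilizing set, and it competes with every controller that the data cover. We complement this with a lower bound for arbitrary algorithms. When $d=\Omega(n)$, the two bounds determine the minimax sample complexity of offline LQR under single-policy coverage up to logarithms. To our knowledge, this rate was not previously known, even for model-based methods.

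The error in the variance is essential for these guarantees. Under weak exploration, we compute the limiting probability that the first iterate is stabilizing on a family of systems. It is exponentially small in $n$ when LSPI is told the true variance, even if the data were collected around the optimal controller.

\section{Main Results}

We consider the system
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t\:,\quad w_t\sim\calN(0,\sigma_w^2I)\:, \label{eq:dyn}
\end{align}
with $x_t\in\R^n$, $u_t\in\R^d$, and stage cost $x^\T Sx+u^\T Ru$, where $S,R\succ0$. We write $J(K)$ for the infinite horizon average cost of $u_t=Kx_t$, with $J(K)=\infty$ unless $A+BK$ is stable. The optimal gain is $K_\star$ and $J_\star=J(K_\star)$.

The matrices $(A,B)$ are unknown. The learner receives one trajectory $\{(x_t,u_t,x_{t+1})\}_{t=1}^T$ with inputs $u_t=K_0x_t+\eta_t$, where $K_0$ is stabilizing, $\eta_t\sim\calN(0,\sigma_\eta^2I)$, and $\sigma_w,\sigma_\eta>0$. All noise terms are independent. We assume that the trajectory is stationary. Any other start can be handled by discarding the first $\Otilde(H)$ samples, with $H$ as defined below.

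\paragraph{Notation.}
Let $m=n+d$, $z_t=(x_t,u_t)$, $M=[A\;\;B]$, $C=\diag(S,R)$, and $\mu=\lambda_{\min}(C)$. For a gain $K$, put $E_K=[I\;\;K^\T]^\T$, $L_K=A+BK$, and $C_K=S+K^\T RK$. The solution of $X=L^\T XL+Y$ is $\dlyap(L,Y)$. For stabilizing $K$, set
\[
V_K=\dlyap(L_K,C_K)\:,\quad P_K=\dlyap(L_K^\T,\sigma_w^2I)\:,\quad \Sigma_K=E_KP_KE_K^\T\:,
\]
so that $J(K)=\sigma_w^2\Tr V_K=\ip{P_K}{C_K}$. We abbreviate $V_0=V_{K_0}$ and $V_\star=V_{K_\star}$. The covariances of $x_t$ and $z_t$ in the data are $P$ and $\Sigma$. The map $\svec$ is the usual isometry from symmetric matrices to vectors, and $c_0,c_1,\dots$ are positive universal constants.

\begin{defn}
The \emph{horizon} of the data is $H=\norm{P}/\sigma_w^2\geq1$. The \emph{coverage coefficient} of a stabilizing gain $K$ is
\begin{align}
\chi(K)=\Tr(\Sigma^{-1}\Sigma_K)=\Tr(P^{-1}P_K)+\sigma_\eta^{-2}\Tr\big((K-K_0)P_K(K-K_0)^\T\big)\:. \label{eq:chi}
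\end{align}
\end{defn}
Correlations in the data decay over $O(H)$ steps, which explains the first name. Since $P_{K_0}\preceq P$, we always have $\chi(K_0)\leq n$.

\subsection{LSTD-Q with a Declared Variance}

Let $\phi(z)=\svec(zz^\T)$. Given a gain $K$ and a \emph{declared variance} $s\geq0$, LSTD-Q returns the symmetric matrix $\Qh$ with
\begin{align}
\svec(\Qh)=\Big(\sum_{t=1}^T\phi(z_t)\big(\phi(z_t)-\phi(E_Kx_{t+1})+s\,\svec(E_KE_K^\T)\big)^\T\Big)^{\dag}\sum_{t=1}^T\phi(z_t)\,z_t^\T Cz_t\:. \label{eq:lstdq}
\end{align}
The estimator of \cite{krauth19} is the case $s=\sigma_w^2$. We measure the understatement by
\[
\beta=\frac{1-s/\sigma_w^2}{m+2}\:.
\]
Thus $\beta=0$ is the truth, and $\beta=1/(m+2)$ declares the system noiseless.

Suppose that $\sum_t\phi(z_t)\phi(z_t)^\T$ is invertible, and define a linear map on symmetric matrices by
\[
\Mh(V)=\arg\min_{X=X^\T}\sum_{t=1}^T\big(z_t^\T Xz_t-x_{t+1}^\T Vx_{t+1}+s\Tr V\big)^2\:.
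\]
The linear system behind \eqref{eq:lstdq} is then equivalent to
\begin{align}
\Qh=C+\Mh(E_K^\T\Qh E_K)\:. \label{eq:fixed}
\end{align}
The true $Q$-function solves the same equation with $M^\T VM$ in place of $\Mh(V)$. Our first result compares the two maps.

\begin{thm}\label{thm:lstdq}
Fix $\delta\in(0,1)$, let $\iota=\log(emT/\delta)$, and suppose that $\zeta$ satisfies
\begin{align}
c_0\,\iota^2\sqrt{\frac{mH}{T}}\leq\zeta\leq\frac{1}{m+2}\:. \label{eq:zeta}
\end{align}
With probability at least $1-\delta$, the matrix $\sum_t\phi(z_t)\phi(z_t)^\T$ is invertible, and for all $s\in[0,2\sigma_w^2]$ and all $V\succeq0$,
\begin{align}
\Mh(V)=M^\T VM+\beta\,\sigma_w^2\Tr(V)\,\Sigma^{-1}+\calR(V)\:, \label{eq:expansion}
\end{align}
where both $\norm{\Sigma^{1/2}\calR(V)\Sigma^{1/2}}$ and $|\Tr(\Sigma\calR(V))|$ are at most $\zeta\sigma_w^2\Tr V$.
\end{thm}

The bias and the statistical error in \eqref{eq:expansion} are both measured by the matrix $\Tr(V)\Sigma^{-1}$. Each grows like $\sigma_\eta^{-2}$ as the exploration vanishes, so $\Qh$ may be arbitrarily far from the true $Q$-function. Nevertheless, $\beta\geq\zeta$ ensures that $\Mh(V)\succeq M^\T VM$ for all $V\succeq0$. The proof, in Appendix~\ref{app:lstdq}, uses linearity to reduce to $V$ of rank one. Uniformity then costs a net over vectors instead of a net over matrices.

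\subsection{LSPI with an Understated Variance}

Algorithm~\ref{alg:lspi} is $\mathsf{LSPIv1}$ of \cite{krauth19} with $s$ in place of $\sigma_w^2$. It uses the same trajectory in every iteration. Here $\Proj_\mu$ is the Frobenius projection onto $\{X:X\succeq\mu I\}$, and $G(Q)=-Q_{22}^{-1}Q_{21}$ is the greedy gain.

\begin{algorithm}[htb]
\caption{LSPI with a declared variance}\label{alg:lspi}
\begin{algorithmic}[1]
\Require the trajectory, the gain $K_0$ that produced it, $\mu$, and the declared variance $s$.
\For{$j=0,1,2,\dots$}
\State Compute $\Qh_j$ from \eqref{eq:lstdq} with $K=K_j$.
\State $K_{j+1}=G(\Proj_\mu(\Qh_j))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:lspi}
On the event of Theorem~\ref{thm:lstdq}, the following holds for all costs $S,R\succ0$ and all $\beta\in[\zeta,1/(m+2)]$. Let
\[
\Jbar=\frac{J(K_0)}{1-\beta n-\zeta(d+1)}\:,\qquad\kappa=\frac{\Jbar}{\mu\sigma_w^2}\:.
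\]
The iterates of Algorithm~\ref{alg:lspi} converge to a gain $K_\infty$, and the projection is never active. Moreover:
\begin{enumerate}[(i)]
\item For $0\leq j\leq\infty$, the gain $K_j$ is stabilizing, $J(K_j)\leq\Jbar$, and $(\beta-\zeta)\chi(K_j)<1$.
\item For $0\leq j\leq\infty$ and every stabilizing $K$ with $(\beta+\zeta)\chi(K)<1$,
\begin{align}
J(K_j)\leq\frac{J(K_j)}{1-(\beta-\zeta)\chi(K_j)}\leq\big(1+\kappa e^{-j/\kappa}\big)\frac{J(K)}{1-(\beta+\zeta)\chi(K)}\:. \label{eq:oracle}
\end{align}
\item With $\omega=2\beta\Jbar/(\mu\lambda_{\min}(\Sigma))$, we have $J(K_\infty)\leq(1+\omega^2)J_\star$ and $\norm{K_\infty-K_\star}\leq\omega\sqrt{\norm{V_\star}/\mu}$.
\end{enumerate}
\end{thm}

Part (ii) answers our question. In the limit of infinite data we may take $\zeta=0$, and LSPI with an understated variance solves
\[
\min_K\;\frac{J(K)}{1-\beta\chi(K)}\quad\text{subject to}\quad\chi(K)<1/\beta\:.
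\]

Part (i) applies in particular to $s=0$, which requires no knowledge of the noise. Once $T\geq\Otilde(m^3H)$, we may take $\zeta=\beta/2$. Every iterate is then stabilizing and costs at most $\frac{2(m+2)}{d+3}J(K_0)$. This sample size stays bounded as $\sigma_\eta\to0$ and does not involve $S$ or $R$.

Part (iii) shows that a slight understatement retains the fast rate when the data do explore. Take $\beta=\zeta$ as small as \eqref{eq:zeta} allows, and suppose that $\sigma_\eta\leq\sigma_w$. Then $1/\lambda_{\min}(\Sigma)\leq(2+\norm{K_0}^2)/\sigma_\eta^2$ and $J(K_0)\leq n\sigma_w^2\norm{V_0}$. For $\varepsilon\leq1$, we obtain $\norm{K_\infty-K_\star}\leq\varepsilon$ from
\[
\Otilde\left(\frac{(n+d)^3}{\varepsilon^2}\,\frac{\sigma_w^4}{\sigma_\eta^4}\,H\,(1+\norm{K_0})^4\,\frac{\norm{V_0}^3}{\mu^3}\right)
\]
samples. This is the rate of \cite[Theorem 2.2]{krauth19} without its $(n+d)^4$ burn-in or its fresh data in each iteration. Theorem~\ref{thm:lspi} is proved in Appendix~\ref{app:lspi}.

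\subsection{Minimax Optimality}

Fix $n$ and $d$. Let $\mathcal{C}(\Hbar,\chibar)$ be the class of instances $(A,B,S,R,K_0,\sigma_w,\sigma_\eta)$ with $H\leq\Hbar$ and $\chi(K_\star)\leq\chibar$. The class places no lower bound on $\sigma_\eta$. Taking $K=K_\star$ in \eqref{eq:oracle} gives the following.

\begin{cor}\label{cor:upper}
Run Algorithm~\ref{alg:lspi} with $\beta=c_0\iota^2\sqrt{m\Hbar/T}$. If $\chibar\geq m+2$ and $\beta\chibar\leq1/4$, then on every instance in $\mathcal{C}(\Hbar,\chibar)$, with probability at least $1-\delta$,
\[
\frac{J(K_\infty)-J_\star}{J_\star}\leq4c_0\iota^2\,\chibar\sqrt{\frac{(n+d)\Hbar}{T}}\:.
\]
\end{cor}

The tuning uses $\sigma_w$ and $\Hbar$ but not $\chibar$. Stopping after $\lceil\kappa\log(\kappa/\varepsilon)\rceil$ iterations loses only a further factor $1+\varepsilon$ in the bound on the cost. The next result applies to all algorithms.

\begin{thm}\label{thm:lower}
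Let $n\geq1$, $d\geq2$, $T\geq1$, $\Hbar\geq3$, and $\chibar\geq\max\{2n,16\}$. Let $\Kh$ be the output of any algorithm, possibly randomized, that sees the trajectory and every parameter of the instance except $B$. There is an instance in $\mathcal{C}(\Hbar,\chibar)$ on which, with probability at least $1/10$,
\[
\frac{J(\Kh)-J_\star}{J_\star}\geq\frac{1}{336}\min\bigg\{1,\;\chibar\sqrt{\frac{d\Hbar}{T}}\bigg\}\:.
\]
\end{thm}

Apart from logarithms, the two bounds differ only by the factor $\sqrt{(n+d)/d}$. In their common range, and for $d=\Omega(n)$, the minimax sample complexity of relative error $\varepsilon<1/336$ is therefore
\[
\widetilde{\Theta}\big((n+d)\,\Hbar\,\chibar^2/\varepsilon^2\big)\:,
\]
and a model-free algorithm attains it. The dependence on coverage is quadratic, whereas it is linear for discounted tabular problems \cite{li24}. In our hard instances the second factor arises because the optimal controller has a horizon of order $\chibar\Hbar$, longer than that of the data. The proof is in Appendix~\ref{app:lower}.

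\subsection{LSPI under Weak Exploration}

We next show that the variance must be understated, and by about as much as \eqref{eq:zeta} prescribes.

\begin{thm}\label{thm:threshold}
Let $d=n$, $A=2I$, $B=I$, $\sigma_w=1$, and $K_0=-kI$ with $k\in(1,2]$. Fix $S,R\succ0$ and put $H_0=1/(1-(2-k)^2)$. Let $\sigma_\eta$ and $s\in[0,2]$ depend on $T$ so that $\sigma_\eta^4T\to0$ and $\beta\sqrt{T}\to\theta\in[-\infty,\infty)$. Then $H\to H_0$, and the probability that $K_1$ is stabilizing converges to a limit $\pstab(\theta)$ with the following properties:
\begin{enumerate}[(i)]
\item $\pstab(-\infty)=0$, $\pstab(0)\leq1/2$, and $\pstab(\theta)\to1$ as $\theta\to\infty$.
\item If $n\geq2$ and $\theta\leq\frac16\sqrt{nH_0}\,\norm{V_0}_F/\Tr V_0$, then $\pstab(\theta)\leq e^{-c_3n}$.
\end{enumerate}
\end{thm}

Here $V_0=H_0(S+k^2R)$, so $\norm{V_0}_F/\Tr V_0$ is close to $1$ when $S$ has one dominant eigenvalue. Also, $H_0$ can be any number in $[1,\infty)$. Hence the requirement $\beta\gtrsim\sqrt{mH/T}$ in Theorem~\ref{thm:lspi} is sharp in all three parameters, up to logarithms.

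For $S=R=I$ and $k=(1+\sqrt5)/2$ we have $K_0=K_\star$, and so $\chi(K_\star)\leq n$. Thus LSPI with the true variance is not uniformly consistent over $\mathcal{C}(\Hbar,\chibar)$. The failure in Theorem~\ref{thm:threshold} passes through $\Proj_\mu$. We explain in Appendix~\ref{app:weak} why deleting the projection does not give uniform stability either.

Finally, with a fixed understatement and weak exploration, the penalty keeps $K_1$ close to $K_0$. The resulting step has a simple form.

\begin{prop}\label{prop:npg}
Fix $\beta\in(0,1/(m+2)]$ and replace the sums in \eqref{eq:lstdq} by their expectations. As $\sigma_\eta\to0$,
\[
K_1=K_0-\frac{\sigma_\eta^2}{2}\nabla\Psi(K_0)P_{K_0}^{-1}+O(\sigma_\eta^4)\:,\qquad\Psi(K)=\Big(\frac1\beta-n\Big)\log J(K)+\log\det P_K\:.
\]
\end{prop}

To leading order, $P_{K_0}/\sigma_\eta^2$ is the Fisher information of each row of the gain. So LSPI that ignores the noise altogether takes a natural policy gradient step \cite{kakade01,fazel18} of size $1/2$ on $\log(J(K)^{d+2}\det P_K)$. Both results of this subsection are proved in Appendix~\ref{app:weak}.

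\section{Related Work}

Among model-free methods for LQR, approximate policy iteration goes back to Bradtke \cite{bradtke94}, and finite-sample analyses appear in \cite{tu18,abbasi19,krauth19}. Pang and Jiang \cite{pang21} and the recent preprint \cite{inexact26} show that policy iteration tolerates small evaluation errors. The view of LSTD as exact evaluation in a fitted model is due to Boyan \cite{boyan99} and Parr et al.~\cite{parr08}. Yao and Zhu \cite{yao26} use a policy-independent empirical operator like our $\Mh$ to analyze data reuse for continuous-time LQR. These stability guarantees all require the evaluation error to be small. In Theorem~\ref{thm:lspi} it may be arbitrarily large, and its sign does the work. One could avoid declaring a variance by adding a constant feature, but that would also remove the penalty in \eqref{eq:expansion}.

Among model-based methods, certainty equivalence has excess cost $\Otilde(1/T)$ once the model is accurate in all directions \cite{mania19}, and Lee et al.~\cite{lee23} give local lower bounds of order $1/T$. Tu and Recht \cite{tu19} separate model-based from model-free methods on fixed instances as $T\to\infty$. Our results do not conflict with these, since the worst instance in $\mathcal{C}(\Hbar,\chibar)$ changes with $T$. Hiding the sign of a weak actuator, as in our lower bound, is an idea of Cassel et al.~\cite{cassel20}.

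The form of our penalty is known. Cohen et al.~\cite{cohen19} obtain optimism by subtracting a multiple of $\Tr(V)$ times an inverse Gram matrix. Zhao et al.~\cite{zhao25} regularize data-driven LQR with an empirical version of $\chi(K)$. Related regularizers have guarantees when the signal-to-noise ratio is large \cite{depersis21,dorfler23}. What is new here is that LSTD-Q generates the penalty by itself, together with the guarantees under weak exploration.

For general offline RL, pessimism under single-policy coverage was developed in \cite{jin21,rashidinejad21,xie21,li24}. The closest setting is that of Uehara and Sun \cite{uehara22}, whose model-based results include dynamics that are linear in known features with Gaussian noise. These works assume bounded rewards and a discount or a finite horizon, so stability is not at issue. Sun et al.~\cite{sun22} observe that a constant reward shift can make deep $Q$-learning conservative, an effect they attribute to initialization.

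Finally, our monotonicity argument follows Hewer \cite{hewer71} and the extension to Riccati equations with positive operators by Damm and Hinrichsen \cite{damm01}.

\section{Conclusion}

The noise variance in LSTD-Q controls how far LSPI will move from its data. Understating it by a relative amount $\Otilde(\sqrt{(n+d)^3H/T})$ keeps all iterates stabilizing and, for $d=\Omega(n)$, attains the minimax rate under single-policy coverage. For $d\ll n$ our sample complexity bounds differ by a factor $n/d$, and we do not know which is tight. Our analysis also relies on Gaussian data. For other distributions the quadratic form closest to a constant need not be positive definite, and it would be useful to know when it is.

\appendix

\section{Analysis for LSTD-Q}\label{app:lstdq}

Dividing all signals by $\sigma_w$ and $s$ by $\sigma_w^2$ leaves $\Qh$, $\beta$, $H$, and $\chi$ unchanged. We therefore take $\sigma_w=1$ in all the appendices.

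We first whiten the data. Let
\[
\Gamma=\begin{bmatrix}P^{1/2}&0\\K_0P^{1/2}&\sigma_\eta I\end{bmatrix},\qquad g_t=\Gamma^{-1}z_t=\begin{bmatrix}P^{-1/2}x_t\\ \eta_t/\sigma_\eta\end{bmatrix},\qquad F=\begin{bmatrix}P^{-1/2}M\Gamma\\0\end{bmatrix}.
\]
Then $\Gamma\Gamma^\T=\Sigma$ and $g_t\sim\calN(0,I_m)$, and $g_{t+1}-Fg_t$ is independent of $g_1,\dots,g_t$. Stationarity gives $M\Sigma M^\T=P-I$, so
\begin{align}
\norm{M\Gamma}^2=H-1\:,\qquad\norm{F}^2=1-1/H\:. \label{eq:mix}
\end{align}
For $y\in\R^T$, let $\Fit(y)$ be the symmetric $X$ that minimizes $\sum_t(g_t^\T Xg_t-y_t)^2$. Define
\begin{align*}
\Delta(V)&=\Mh(V)-M^\T VM\:,& D(V)&=\Gamma^\T\Delta(V)\Gamma\:,\\
\xi_t(V)&=2w_t^\T VM\Gamma g_t+w_t^\T Vw_t-\Tr V\:,& \Xi(V)&=\frac1T\sum_{t=1}^T\xi_t(V)g_tg_t^\T\:.
\end{align*}
Expanding $x_{t+1}^\T Vx_{t+1}$ by \eqref{eq:dyn} gives
\begin{align}
D(V)=\Fit(\xi(V))+(m+2)\beta\Tr(V)\,\Fit(\mathbf{1})\:. \label{eq:D}
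\end{align}

Let $\mathcal{P}$ be the space of functions $a+q_X$, where $a\in\R$, $X$ is symmetric, and $q_X(g)=g^\T Xg$. On $\mathcal{P}$ we write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\calN(0,I_m))$. A subscript $T$ denotes their empirical versions over $g_1,\dots,g_T$. Put $\tnorm{X}=\max\{\norm{X},|\Tr X|\}$. Then
\begin{align}
\ip{q_X}{q_Y}=2\Tr(XY)+\Tr X\Tr Y\:,\qquad\tnorm{X}\leq\norm{q_X}\leq\sqrt{2m+1}\,\tnorm{X}\:. \label{eq:wick}
\end{align}

In the rest of this section we assume \eqref{eq:zeta}, so that $T\geq c_0^2\iota^4m^3H$. The constants $c_1,c_2$ below do not depend on $c_0$, which we take sufficiently large. We begin with the Gram matrix.

\begin{lem}\label{lem:gram}
Let $\gamma=c_1m\iota^2\sqrt{H/T}$. On an event $\calE_1$ of probability at least $1-\delta/3$,
\[
|\ip{f}{h}_T-\ip{f}{h}|\leq\gamma\norm{f}\norm{h}\quad\text{for all }f,h\in\mathcal{P}\:.
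\]
\end{lem}
\begin{proof}
The entries of $\varphi(g)=(1,\svec(gg^\T-I)/\sqrt2)$ form an orthonormal basis of $\mathcal{P}$, of size at most $m^2$. We must bound $\norm{T^{-1}\sum_t\varphi(g_t)\varphi(g_t)^\T-I}$.

Split the times into residue classes modulo $\ell=\lceil10H\iota\rceil\leq T/2$. Each class has some size $k\geq T/(2\ell)$. Given $g_t$, the law of $g_{t+\ell}$ is $\calN(F^\ell g_t,I-F^\ell(F^\ell)^\T)$, and $\norm{F^\ell}^2\leq e^{-10\iota}$ by \eqref{eq:mix}. By the chain rule, the KL divergence between the law of one class and that of $k$ independent standard Gaussian vectors is
\[
-\frac{k-1}{2}\log\det\big(I-F^\ell(F^\ell)^\T\big)\leq Tme^{-10\iota}\:.
\]
By Pinsker's inequality, the two laws are within $\sqrt{Tm}\,e^{-5\iota}$ in total variation.

Now consider $k$ independent samples. Let $\tilde\varphi(g)$ equal $\varphi(g)$ if $\norm{g}^2\leq2m+30\iota$, and zero otherwise. By the chi-squared tail bound, each sample is altered with probability at most $e^{-10\iota}$. Gaussian hypercontractivity \cite{janson97} gives $\E f^4\leq81(\E f^2)^2$ for polynomials of degree two. Hence, by Cauchy--Schwarz, $\norm{\E\tilde\varphi\tilde\varphi^\T-I}\leq9e^{-5\iota}\leq1/T$. We also have $\norm{\tilde\varphi}^2\leq b$ and $\norm{\E(\tilde\varphi\tilde\varphi^\T)^2}\leq b$ with $b=O(m^2\iota^2)$. By the matrix Bernstein inequality \cite{tropp12}, outside probability $2m^2e^{-10\iota}$ the average of $\tilde\varphi\tilde\varphi^\T$ is within
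\[
O\big(\sqrt{b\iota/k}+b\iota/k\big)=O\big(m\iota^2\sqrt{H/T}\big)
\]
of its mean. The full average is a convex combination of the class averages. The total failure probability is at most $T\sqrt{Tm}\,e^{-5\iota}+T(1+2m^2)e^{-10\iota}\leq\delta/3$.
\end{proof}

For large $c_0$ we have $2\gamma\sqrt{2m+1}\leq1$. In particular, on $\calE_1$ the Gram matrix is invertible and $\Fit$ is well defined. The next lemma compares it with its population version.

\begin{lem}\label{lem:fit}
For $y\in\R^T$, let $\Xi=T^{-1}\sum_ty_tg_tg_t^\T$ and $\Xi^\circ=\frac12\big(\Xi-\frac{\Tr\Xi}{m+2}I\big)$. Then $\tnorm{\Xi^\circ}\leq\norm{\Xi}$, and on $\calE_1$,
\[
\tnorm{\Fit(y)-\Xi^\circ}\leq2\gamma\sqrt{2m+1}\,\norm{\Xi}\:,\qquad\tnorm{\Fit(\mathbf{1})-I/(m+2)}\leq3\gamma/\sqrt m\:.
\]
\end{lem}
\begin{proof}
We have $\Tr\Xi^\circ=\Tr\Xi/(m+2)$, and the first claim follows. For every symmetric $Z$, \eqref{eq:wick} and the normal equations give
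\[
\ip{q_{\Xi^\circ}}{q_Z}=\Tr(\Xi Z)=\ip{q_{\Fit(y)}}{q_Z}_T\:.
\]
Taking $Z=\Fit(y)-\Xi^\circ$,
\[
\tfrac12\norm{q_Z}^2\leq\norm{q_Z}_T^2=\ip{q_{\Xi^\circ}}{q_Z}-\ip{q_{\Xi^\circ}}{q_Z}_T\leq\gamma\norm{q_{\Xi^\circ}}\norm{q_Z}\:.
\]
The second claim now follows from \eqref{eq:wick}.

For the third, let $r=1-q_{I/(m+2)}$. By \eqref{eq:wick}, $r$ is orthogonal to every $q_Z$, and so $\norm{r}^2=\ip{r}{1}=2/(m+2)$. The matrix $Z=\Fit(\mathbf{1})-I/(m+2)$ is the fit to the values $r(g_t)$. Therefore $\frac12\norm{q_Z}^2\leq\norm{q_Z}_T^2=\ip{r}{q_Z}_T\leq\gamma\norm{r}\norm{q_Z}$.
\end{proof}

It remains to bound $\Xi(vv^\T)$ uniformly in $v$. Let $p=10m\iota$. For large $c_0$ we have $T\geq Hp^3$.

\begin{lem}\label{lem:six}
On an event $\calE_2$ of probability at least $1-\delta/3$, we have $\sum_t(y^\T g_t)^6\leq c_2T$ for all unit vectors $y$, where $c_2=7^6$.
\end{lem}
\begin{proof}
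For fixed $y$, the vector $Y=(y^\T g_t)_{t\leq T}$ is Gaussian. Its covariance $\Omega$ has unit diagonal and $|\Omega_{tt'}|\leq\norm{F}^{|t-t'|}$, so $\norm{\Omega}\leq(1+\norm{F})/(1-\norm{F})\leq4H$. For a unit vector $a$,
\[
\norm{\Omega^{1/2}a}_6^6\leq\norm{\Omega^{1/2}a}_\infty^4\norm{\Omega^{1/2}a}_2^2\leq4H\:.
\]
Thus $\norm{Y}_6$ is a $(4H)^{1/6}$-Lipschitz function of a standard Gaussian vector, and its mean is at most $(15T)^{1/6}$. By Gaussian concentration \cite{blm13}, outside probability $e^{-p}$,
\[
\norm{Y}_6\leq(15T)^{1/6}+(4H)^{1/6}\sqrt{2p}\leq\tfrac72T^{1/6}\:.
\]
Take a union bound over a $1/2$-net of size $5^m$. Since $y\mapsto\norm{Y}_6$ is a seminorm, passing to the whole sphere costs a factor $2$.
\end{proof}

\begin{lem}\label{lem:mart}
On $\calE_2$, outside an event of probability $\delta/3$, we have $\norm{\Xi(vv^\T)}\leq20\sqrt{c_2pH/T}$ for all unit vectors $v$.
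\end{lem}
\begin{proof}
Fix unit vectors $y\in\R^m$ and $v\in\R^n$. Let $a_t=\min\{(y^\T g_t)^2,(c_2T)^{1/3}\}$ and $h_t=v^\T M\Gamma g_t$. On $\calE_2$ we have $a_t=(y^\T g_t)^2$. Write $\xi_t=\xi_t(vv^\T)=2h_t(v^\T w_t)+(v^\T w_t)^2-1$. Conditionally on $g_1,\dots,g_t$, the variable $v^\T w_t$ is standard normal. So for $|\lambda|a_t\leq1/4$,
\[
\E[e^{\lambda a_t\xi_t}\mid g_1,\dots,g_t]=\frac{e^{-\lambda a_t}}{\sqrt{1-2\lambda a_t}}\exp\Big(\frac{2\lambda^2a_t^2h_t^2}{1-2\lambda a_t}\Big)\leq e^{\lambda^2a_t^2(2+4h_t^2)}\:.
\]
The choice $\lambda=\frac14\sqrt{p/(c_2HT)}$ is allowed because $T\geq p^3$. Apply Markov's inequality to the exponential supermartingales for $\pm\lambda$. Outside probability $2e^{-p}$,
\[
\Big|\sum_ta_t\xi_t\Big|\leq\frac p\lambda+\lambda\sum_ta_t^2(2+4h_t^2)\:.
\]
On $\calE_2$, H\"older's inequality and \eqref{eq:mix} give $\sum_ta_t^2\leq c_2T$ and
\[
\sum_ta_t^2h_t^2\leq\Big(\sum_ta_t^3\Big)^{2/3}\Big(\sum_th_t^6\Big)^{1/3}\leq c_2(H-1)T\:.
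\]
Hence $|y^\T\Xi(vv^\T)y|\leq5\sqrt{c_2pH/T}$. The expression $y^\T\Xi(vv^\T)y$ is a quadratic form in each of $y$ and $v$. Its largest absolute value is therefore at most four times that over a product of $1/4$-nets, which has size at most $9^{2m}$. Finally, $2\cdot9^{2m}e^{-p}\leq\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lstdq}]
The three events above do not depend on $s$, and they hold together with probability at least $1-\delta$. Since $(m+2)|\beta|\leq1$, \eqref{eq:D} and Lemmas~\ref{lem:fit} and~\ref{lem:mart} give, for every unit $v$,
\[
\tnorm{D(vv^\T)-\beta I}\leq40\sqrt{c_2pH/T}+3c_1\iota^2\sqrt{mH/T}\leq\zeta\:.
\]
By linearity and the spectral decomposition of $V$,
\begin{align}
\tnorm{D(V)-\beta\Tr(V)I}\leq\zeta\Tr V\quad\text{for all }V\succeq0\:. \label{eq:white}
\end{align}
The matrix on the left is $\Gamma^\T\calR(V)\Gamma$, which is orthogonally similar to $\Sigma^{1/2}\calR(V)\Sigma^{1/2}$.
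\end{proof}

\section{Analysis for LSPI}\label{app:lspi}

This section is deterministic. We assume \eqref{eq:white} and $\zeta\leq\beta\leq1/(m+2)$. Then
\begin{align}
0\preceq(\beta-\zeta)\Tr(V)\Sigma^{-1}\preceq\Delta(V)\preceq(\beta+\zeta)\Tr(V)\Sigma^{-1}\quad\text{for all }V\succeq0\:. \label{eq:sandwich}
\end{align}

\subsection{Policy Evaluation}

Define $\calL_K(V)=E_K^\T\Mh(V)E_K$ and $\calT_K(V)=C_K+\calL_K(V)$. By \eqref{eq:sandwich}, both maps preserve the semidefinite order, and $\calL_K(V)\succeq L_K^\T VL_K$ for $V\succeq0$.

Call $K$ \emph{admissible} if $\calL_K^i\to0$ as $i\to\infty$. By monotonicity, this holds whenever $\calL_K(V)\prec V$ for some $V\succ0$. For admissible $K$, the iterates of $\calT_K$ converge from any start to
\[
\Vh_K=\sum_{i\geq0}\calL_K^i(C_K)\succeq\mu I\:.
\]
Since $\Vh_K\succeq C_K+L_K^\T\Vh_KL_K$, admissible gains are stabilizing. The map $Q\mapsto\Mh(E_K^\T QE_K)$ has the same nonzero eigenvalues as $\calL_K$. So for admissible $K$, \eqref{eq:fixed} has the unique solution
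\begin{align}
\Qh=C+\Mh(\Vh_K)\succeq\mu I\:, \label{eq:Qhat}
\end{align}
which the projection leaves unchanged.

\begin{lem}\label{lem:eval}
\begin{enumerate}[(a)]
\item If $K$ is admissible, then $J(K)\leq(1-(\beta-\zeta)\chi(K))\Tr\Vh_K$.
\item If $K$ is stabilizing and $(\beta+\zeta)\chi(K)<1$, then $K$ is admissible and $\Tr\Vh_K\leq J(K)/(1-(\beta+\zeta)\chi(K))$.
\item $K_0$ is admissible and $\Tr\Vh_{K_0}\leq\Jbar$.
\end{enumerate}
\end{lem}
\begin{proof}
For stabilizing $K$ we have $P_K-L_KP_KL_K^\T=I$, and therefore
\begin{align}
\ip{P_K}{V-\calL_K(V)}=\Tr V-\ip{\Sigma_K}{\Delta(V)}\:. \label{eq:dual}
\end{align}
At $V=\Vh_K$ the left side equals $J(K)$. With \eqref{eq:sandwich}, this proves (a).

Now suppose that $\ip{\Sigma_K}{\Delta(V)}\leq a\Tr V$ for all $V\succeq0$, where $0\leq a<1$. By \eqref{eq:dual},
\[
\ip{P_K}{\calL_K(V)}\leq\Big(1-\frac{1-a}{\norm{P_K}}\Big)\ip{P_K}{V}\quad\text{for all }V\succeq0\:.
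\]
As $P_K\succ0$, the gain $K$ is admissible, and \eqref{eq:dual} gives $\Tr\Vh_K\leq J(K)/(1-a)$. By \eqref{eq:sandwich} we may take $a=(\beta+\zeta)\chi(K)$, which proves (b).

For (c), note that $\Gamma^{-1}\Sigma_{K_0}\Gamma^{-\T}=\diag(P^{-1/2}P_{K_0}P^{-1/2},0)\preceq\diag(I_n,0)$. Let $D_{22}$ denote the lower right $d\times d$ block of $D$. Since $D(V)\succeq0$, the two bounds in \eqref{eq:white} give
\[
\ip{\Sigma_{K_0}}{\Delta(V)}\leq\Tr D(V)-\Tr D_{22}(V)\leq\big(\beta m+\zeta-(\beta-\zeta)d\big)\Tr V\:.
\]
So we may take $a=\beta n+\zeta(d+1)\leq\beta(m+1)<1$.
\end{proof}

\subsection{Policy Improvement}

\begin{proof}[Proof of Theorem~\ref{thm:lspi}]
Suppose that $K_j$ is admissible, as $K_0$ is, and write $\Vh_j=\Vh_{K_j}$. By \eqref{eq:Qhat}, $K_{j+1}=G(\Qh_j)$. Completing the square shows that this gain minimizes $E_K^\T\Qh_jE_K=\calT_K(\Vh_j)$ in the semidefinite order. In particular $\calT_{K_{j+1}}(\Vh_j)\preceq\Vh_j$, so $K_{j+1}$ is admissible. Iterating $\calT_{K_{j+1}}$ from $\Vh_j$ gives a decreasing sequence, and hence
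\begin{align}
\Vh_{j+1}\preceq\calT_{K_{j+1}}(\Vh_j)\preceq\calT_K(\Vh_j)\quad\text{for every }K\:. \label{eq:improve}
\end{align}
Taking $K=K_j$ shows that $\Vh_j$ decreases to a limit $\Vh_\infty\succeq\mu I$. Thus $K_j\to K_\infty=G(C+\Mh(\Vh_\infty))$, and
\begin{align}
\Vh_\infty=\calT_{K_\infty}(\Vh_\infty)\preceq\calT_K(\Vh_\infty)\quad\text{for every }K\:. \label{eq:bellman}
\end{align}
So $K_\infty$ is admissible too. Part (i) follows from Lemma~\ref{lem:eval}(a) and (c), since $J(K_j)>0$.

For (ii), iterating $\calT_K$ in \eqref{eq:bellman} gives $\Vh_\infty\preceq\Vh_K$ for every admissible $K$. We have $\mu I\preceq\Vh_\infty\preceq\Vh_0\preceq\kappa\mu I$. It follows that $\Vh_0\preceq\kappa\Vh_\infty$ and
\[
\calL_{K_\infty}(\Vh_\infty)=\Vh_\infty-C_{K_\infty}\preceq(1-1/\kappa)\Vh_\infty\:.
\]
By \eqref{eq:improve} with $K=K_\infty$,
\[
\Vh_j-\Vh_\infty\preceq\calL_{K_\infty}^j(\Vh_0-\Vh_\infty)\preceq\kappa e^{-j/\kappa}\Vh_\infty\:.
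\]
Hence $\Tr\Vh_j\leq(1+\kappa e^{-j/\kappa})\Tr\Vh_K$, and Lemma~\ref{lem:eval}(a) and (b) give \eqref{eq:oracle}.

For (iii), put $U=\Delta(\Vh_\infty)$. By \eqref{eq:sandwich}, $0\preceq U\preceq\omega C$. Fix $x$, and consider the affine space of square-summable state-input sequences of the noiseless system started at $x$. For $X\succeq0$, write $\ip{y}{y'}_X=\sum_ty_t^\T Xy'_t$. Let $y$ and $y_\star$ be the sequences generated by $K_\infty$ and $K_\star$.

The sequence $y_\star$ minimizes $\norm{\cdot}_C$ on this space. Equation \eqref{eq:bellman} is the Bellman optimality equation for the true dynamics with stage cost $C+U$. By telescoping, $y$ minimizes $\norm{\cdot}_{C+U}$. With $e=y-y_\star$, we obtain $\ip{y_\star}{e}_C=0$ and $\ip{y}{e}_{C+U}=0$. Therefore
\[
\norm{e}_C^2=\ip{y}{e}_C=-\norm{e}_U^2-\ip{y_\star}{e}_U\leq\omega\norm{y_\star}_C\norm{e}_C\:.
\]
It follows that $x^\T(V_{K_\infty}-V_\star)x=\norm{e}_C^2\leq\omega^2x^\T V_\star x$, which gives the bound on the cost. The first term of $\norm{e}_C^2$ is at least $\mu\norm{(K_\infty-K_\star)x}^2$, which gives the bound on the gain.
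\end{proof}

\section{Analysis for the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} using an integrator with one known actuator and $d-1$ weak actuators of unknown sign. Let $\sigma_w=\sigma_\eta=1$ and
\[
\rho^2=\min\Big\{1,\frac{d-1}{6T}\Big\}\:,\qquad v=\frac{\chibar\Hbar}{16}\geq\Hbar\:,\qquad\alpha=\min\Big\{\frac12,\frac{\chibar\rho\sqrt{\Hbar}}{8}\Big\}\:.
\]
For $b\in\{\pm\rho/\sqrt{d-1}\}^{d-1}$, set
\[
A=e_1e_1^\T\:,\quad B=e_1[1\;\;b^\T]\:,\quad S=\diag(1,I_{n-1}/n)\:,\quad R=v(v-1)\diag\Big(\frac1{1-\alpha},\frac{\rho^2}{\alpha}I_{d-1}\Big)\:.
\]
Let $K_0$ have $(1,1)$ entry $-k_0$ and all other entries zero, where $k_0\in(0,1]$ solves $k_0(2-k_0)=(2+\rho^2)/\Hbar$. Then $k_0\leq3/\Hbar$. For every $b$ we have $P=\diag(\Hbar,I_{n-1})$, so $H=\Hbar$. For any gain $K$, write its first column as $-(k_1,k_2)$ with $k_2\in\R^{d-1}$.

\begin{lem}\label{lem:instances}
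Each of these instances has $\chi(K_\star)\leq\chibar$. Every gain with $b^\T k_2\leq\rho\norm{k_2}/\sqrt2$ satisfies $J(K)\geq(1+\alpha/12)J_\star$.
\end{lem}
\begin{proof}
Let $a=k_1+b^\T k_2$ and $r=e_1^\T K^\T RKe_1$. Only the first row of $L_K$ is nonzero, and its first entry is $1-a$. So $K$ is stabilizing exactly when $0<a<2$, and in that case
\begin{align}
J(K)=\Tr V_K\geq\frac{n-1}{n}+\frac{1+r}{a(2-a)}\:, \label{eq:Jscalar}
\end{align}
with equality if the other columns of $K$ vanish. We use the identity
\begin{align}
\frac{1+y(y-1)a^2}{a(2-a)}=y+\frac{(1-ya)^2}{a(2-a)}\:. \label{eq:square}
\end{align}
By Cauchy--Schwarz, $r\geq v(v-1)a^2$, with equality at $k_1=(1-\alpha)a$ and $k_2=\alpha ab/\rho^2$. Taking $y=v$ in \eqref{eq:square} shows that $K_\star$ has this form with $a=1/v$, and that $J_\star=v+(n-1)/n\leq3v/2$.

The matrix $P_{K_\star}$ is diagonal, with first entry $v^2/(2v-1)\leq v$ and other entries $1$. Both $k_0$ and the optimal $k_1$ lie in $[0,3/\Hbar]$. By \eqref{eq:chi},
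\[
\chi(K_\star)\leq n+\frac{v}{\Hbar}+\frac{9v}{\Hbar^2}+\frac{\alpha^2}{v\rho^2}\leq n+\frac{4v}{\Hbar}+\frac{\chibar}{4}\leq\chibar\:.
\]

Finally, let $K$ be stabilizing with $b^\T k_2\leq\rho\norm{k_2}/\sqrt2$. Then $0<a\leq|k_1|+\rho\norm{k_2}/\sqrt2$, and Cauchy--Schwarz gives $r\geq v(v-1)a^2/(1-\alpha/2)$. For $y=(1+\alpha/8)v$,
\[
y(y-1)\leq(1+\alpha/8)(1+\alpha/4)\,v(v-1)\leq\frac{v(v-1)}{1-\alpha/2}\:.
\]
So $r\geq y(y-1)a^2$. By \eqref{eq:Jscalar} and \eqref{eq:square}, $J(K)\geq J_\star+\alpha v/8\geq(1+\alpha/12)J_\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $b$ uniformly, and let $\Pr$ be the joint law of $b$, the data, and $\Kh$. Define $\mathbb{Q}$ in the same way and with the same initial law $\calN(0,P)$, but generate the transitions with $0$ in place of $b$. The last $d-1$ inputs are standard normal, so the chain rule gives
\[
\mathrm{KL}(\Pr\,\|\,\mathbb{Q})=T\rho^2/2\leq(d-1)/12\:.
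\]
Let $\mathcal{A}$ be the event that $\Kh$ satisfies $b^\T k_2>\rho\norm{k_2}/\sqrt2$, and let $q=\mathbb{Q}(\mathcal{A})$. Under $\mathbb{Q}$, the vector $b$ is independent of $\Kh$. Hence $q\leq1/2$ by symmetry, and $q\leq e^{-(d-1)/4}$ by Hoeffding's inequality.

Suppose that $\Pr(\mathcal{A})\geq0.9$. The binary entropy of $\Pr(\mathcal{A})$ is then below $0.33$ nats, and data processing gives
\[
\mathrm{KL}(\Pr\,\|\,\mathbb{Q})\geq0.9\log(1/q)-0.33\geq0.4\log(1/q)\geq(d-1)/10\:,
\]
a contradiction. So for some $b$, the event $\mathcal{A}$ fails with probability at least $1/10$. The claim follows from Lemma~\ref{lem:instances}, because $d-1\geq d/2$ implies $\alpha\geq\frac1{28}\min\{1,\chibar(d\Hbar/T)^{1/2}\}$.
\end{proof}

\section{Analysis for Weak Exploration}\label{app:weak}

In the setting of Theorem~\ref{thm:threshold}, $P=HI$ with $H=(1+\sigma_\eta^2)H_0$. Let $\epsilon_T=T^{-1/2}$ if $\theta$ is finite, and $\epsilon_T=|\beta|$ otherwise. It suffices to argue along subsequences, so we assume that $\beta\to\beta_0\leq0$. Note that $\beta_0=0$ if $\theta$ is finite.

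Let $w,g',g''$ be independent standard Gaussian vectors in $\R^n$. Let $Z$ be the centered Gaussian symmetric matrix with the same covariance as
\begin{align}
\frac{\xi}{2}\Big(g''(g'')^\T-\frac{\norm{g'}^2+\norm{g''}^2}{m+2}I\Big)\:,\qquad\xi=2\sqrt{H_0-1}\,w^\T V_0g'+w^\T V_0w-\Tr V_0\:. \label{eq:Z}
\end{align}
No nonzero linear functional of this symmetric matrix vanishes identically, so $Z$ has a density. We first find the limit of the estimator.

\begin{lem}\label{lem:clt}
With probability tending to one, $\Qh_0=C+\Mh(\Vh_0)$, where $\Vh_0=(\mathrm{id}-\calL_{K_0})^{-1}(C_{K_0})$. The matrices $\Vh_0$ and $D(\Vh_0)/\epsilon_T$ are bounded in probability, and $D_{22}(\Vh_0)/\epsilon_T$ converges in law to an almost surely invertible matrix $W$. If $\theta$ is finite, then $W=Z+\theta\Tr(V_0)I$. If $\theta=-\infty$, then $W$ is a negative multiple of $I$.
\end{lem}
\begin{proof}
For fixed $V$, the terms $\xi_t(V)g_tg_t^\T$ are martingale differences with uniformly bounded fourth moments. Their conditional covariances are polynomials in $g_t$ whose coefficients converge, since $M\Gamma\to[\sqrt{H_0-1}\,I\;\;0]$. Gebelein's inequality \cite{janson97} gives $|\mathrm{Cov}(f(g_t),f(g_{t'}))|\leq\norm{F}^{|t-t'|}\mathrm{Var}f(g_t)$, so the time averages of these polynomials converge in probability. By the martingale central limit theorem \cite[Corollary 3.1]{hall80}, $\sqrt T\,\Xi(V)$ is asymptotically Gaussian. In particular, the lower right block of $\sqrt T\,\Xi(V_0)^\circ$ converges in law to $Z$.

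Apply Lemmas~\ref{lem:gram} and~\ref{lem:fit} with $\delta=1/T$, so that $\gamma\to0$. By \eqref{eq:D},
\[
D(V)=\beta\Tr(V)I+\Xi(V)^\circ+o_{\Pr}(\epsilon_T)\:.
\]
By linearity this holds uniformly over bounded $V$. Since $\calL_{K_0}(V)=(2-k)^2V+D_{11}(V)/H$, the map $\mathrm{id}-\calL_{K_0}$ converges in probability to the invertible map $V\mapsto(V-\beta_0\Tr(V)I)/H_0$. So $\Vh_0$ converges to a matrix of trace $\Tr V_0/(1-n\beta_0)>0$, which is $V_0$ if $\beta_0=0$. Substituting $V=\Vh_0$ in the last display proves the lemma.
\end{proof}

\begin{lem}\label{lem:sign}
The probability that $K_1$ is stabilizing converges to $\Pr(W\succ0)$.
\end{lem}
\begin{proof}
Write $D=D(\Vh_0)$. By passing to a further subsequence and using Skorokhod's representation, we may assume that $\Vh_0$ and $D/\epsilon_T$ converge almost surely. Let $N=[kI\;\;I]$ and $E=E_{K_0}$. Then $NE=0$ and $NN^\T=E^\T E=(1+k^2)I$. For $z=(x,u)$ and $e=Nz$,
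\begin{align}
z^\T\Qh_0z=z^\T(C+M^\T\Vh_0M)z+\frac{x^\T D_{11}x}{H}+\frac{2x^\T D_{12}e}{\sigma_\eta\sqrt H}+\frac{e^\T D_{22}e}{\sigma_\eta^2}\:. \label{eq:form}
\end{align}
Put $\Lambda=\epsilon_T/\sigma_\eta^2$. Then $\Lambda\to\infty$ and $\Qh_0/\Lambda\to N^\T WN$.

Let $\Pi$ be the projector onto the negative eigenspace of $W$, and let $r$ be its rank. The lowest $r$ eigenvalues of $\Qh_0$ tend to $-\infty$, and their spectral projector tends to $N^\T\Pi N/(1+k^2)$. The highest $n-r$ tend to $+\infty$. The projector of the middle $n$ tends to $EE^\T/(1+k^2)$.

These middle eigenvalues are bounded above. Indeed, on the subspace $\{z:Nz\in\mathrm{range}\,\Pi\}$, which has dimension $n+r$, the last term of \eqref{eq:form} is eventually at most $-a\Lambda\norm{e}^2$ for some $a>0$. The last two terms together are then at most $O(\epsilon_T)\norm{x}^2$. So $z^\T\Qh_0z\leq O(1)\norm{z}^2$ on this subspace, and the Courant--Fischer theorem applies.

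The matrix $Y=\Proj_\mu(\Qh_0)^{-1}$ is obtained by applying $\lambda\mapsto1/\max\{\lambda,\mu\}$ to the eigenvalues of $\Qh_0$. It is bounded, and each of its limit points has the form
\[
\frac{EY_0E^\T+\mu^{-1}N^\T\Pi N}{1+k^2}\:,\qquad0\prec Y_0\preceq\mu^{-1}I\:.
\]
Block inversion gives $K_1=Y_{21}Y_{11}^{-1}$. The corresponding limit point of $K_1$ is therefore
\[
k\,(\mu^{-1}\Pi-Y_0)(Y_0+k^2\mu^{-1}\Pi)^{-1}\:.
\]
If $\Pi=0$, this is the stabilizing gain $K_0$. If $\Pi\neq0$, it is similar to a symmetric matrix congruent to $\mu^{-1}\Pi-Y_0$, whose quadratic form is nonnegative on the range of $\Pi$. It then has an eigenvalue at least $0$, so the closed loop has an eigenvalue at least $2$. Thus $K_1$ is eventually stabilizing if $W\succ0$, and eventually not stabilizing otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By the two lemmas and the symmetry of the law of $Z$, we have $\pstab(-\infty)=0$ and $\pstab(\theta)=\Pr(\lambda_{\max}(Z)<\theta\Tr V_0)$ for finite $\theta$. This gives (i).

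For (ii), let $\nu^2=\E\xi^2/4=(H_0-\frac12)\norm{V_0}_F^2$ and $h=(Z_{21},\dots,Z_{n1})$. Flipping the signs of single coordinates of $g''$ in \eqref{eq:Z} shows that $h\sim\calN(0,\nu^2I_{n-1})$. It also shows that $h$ is independent of the other entries of $Z$ on and below the diagonal. By Jensen's inequality,
\[
\E\lambda_{\max}(Z)\geq\E\lambda_{\max}(\E[Z\mid h])=\E\norm{h}\geq\nu\sqrt{2(n-1)/\pi}\geq\nu\sqrt n/2\:.
\]
By Cauchy--Schwarz and hypercontractivity, $\mathrm{Var}(y^\T Zy)=O(\nu^2)$ uniformly over unit vectors $y$, with a universal constant. Concentration of the supremum of a Gaussian process \cite{blm13} now gives $\Pr(\lambda_{\max}(Z)\leq\nu\sqrt n/4)\leq e^{-c_3n}$. Since $\nu^2\geq H_0\norm{V_0}_F^2/2$, the hypothesis of (ii) implies $\theta\Tr V_0\leq\nu\sqrt n/4$.
\end{proof}

Without the projection, failure occurs when $\sigma_\eta^4T$ is of order one. Take $n=1$, $K_0\neq K_\star$, $\theta$ finite, and $\sigma_\eta^4T\to1$. Lemma~\ref{lem:clt} still holds, since its proof used only $\sigma_\eta\to0$. By \eqref{eq:form}, $G(\Qh_0)$ converges in law to
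\[
K_0-\frac{RK_0+(2-k)V_0}{R+V_0+W}\:.
\]
The numerator is nonzero and $W$ is a nondegenerate Gaussian, so the limiting closed loop is unstable with positive probability.

\begin{proof}[Proof of Proposition~\ref{prop:npg}]
With expectations in place of sums, $\Fit(\xi(V))=0$ and $\Fit(\mathbf{1})=I/(m+2)$. So \eqref{eq:white} holds with $\zeta=0$. By Lemma~\ref{lem:eval}(c) and \eqref{eq:dual},
\[
\Qh_0=C+M^\T\Vh_0M+\lambda\Sigma^{-1}\:,\qquad\lambda=\frac{\beta J(K_0)}{1-\beta\chi(K_0)}\:,\qquad\Vh_0=\dlyap(L_{K_0},C_{K_0}+\lambda P^{-1})\:.
\]
Since $z^\T\Sigma^{-1}z=x^\T P^{-1}x+\norm{u-K_0x}^2/\sigma_\eta^2$,
\[
K_1-K_0=-\big(R+B^\T\Vh_0B+\lambda\sigma_\eta^{-2}I\big)^{-1}\big(RK_0+B^\T\Vh_0L_{K_0}\big)\:.
\]
We have $P=P_{K_0}+O(\sigma_\eta^2)$. Up to errors $O(\sigma_\eta^2)$, therefore, $\lambda$ equals $\lambda_0=J(K_0)/(1/\beta-n)$ and $\Vh_0$ equals $V'=\dlyap(L_{K_0},C_{K_0}+\lambda_0P_{K_0}^{-1})$. Hence
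\[
K_1-K_0=-\frac{\sigma_\eta^2}{\lambda_0}\big(RK_0+B^\T V'L_{K_0}\big)+O(\sigma_\eta^4)\:.
\]
At $K_0$, the function $\lambda_0\Psi$ has the same gradient as $J(K)+\lambda_0\Tr(P_{K_0}^{-1}P_K)$. The latter is the LQR cost with state weight $S+\lambda_0P_{K_0}^{-1}$. Its gradient at $K_0$ is $2(RK_0+B^\T V'L_{K_0})P_{K_0}$ by \cite[Lemma 1]{fazel18}, and the claim follows.
\end{proof}

\end{document}
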